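# The Price of Compositionality in Masking Games on Independent Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, D'Argenio, Demasi and Putruele measure fault-tolerance by the value of a stochastic game between a nominal model and an implementation. We determine how well this value can be obtained component by component. We consider interleavings of $k$ components with disjoint alphabets, where each component is an almost-sure failing pair of labelled Markov chains and every round counts as one milestone. Let $H\ge2$ bound the values of the individual components. Analysing the components separately approximates the value of the system within a factor $O(\log H)$, in polynomial time. This is essentially optimal. Couplings chosen componentwise can lose a factor $\Omega(\log H)$ already for $k=2$, and approximation within $(\log H)^{1-\varepsilon}$, by any method, is NP-hard. Comparing the value exactly with a threshold is EXPTIME-hard. For large fixed $k$ it requires time $N^{\Omega(k)}$ on inputs of length $N$, unconditionally.

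## 1 Introduction

A fault-tolerant system is usually assembled from parts, such as memories, links and controllers, each with its own protection mechanism. The state space of the assembly grows exponentially with the number of parts. It is therefore important to know how much of a reliability analysis can be done one part at a time.

Castro, D'Argenio, Demasi and Putruele [4] compare an implementation with its nominal model through a game. A Refuter picks transitions, and a Verifier matches them and couples their outcomes. The Boolean game characterizes *probabilistic masking simulation*. The quantitative game measures the expected number of *milestones* collected before the Verifier gets stuck. The algorithms of [4] work on explicit transition systems, so a concurrent system must first be expanded into a product. For components that do not communicate, the Boolean theory avoids this expansion, since a product of masking simulations is a masking simulation.

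In this paper we show that the quantitative theory has no such shortcut, and we measure what is lost by taking one. We work in a very restricted setting. The nominal model and the implementation of each component are labelled Markov chains that almost surely come apart. Faults are outcomes of probabilistic transitions and carry no special labels. Components share no actions, and the milestone counts rounds. Thus the Refuter only decides which component moves, and the Verifier only chooses couplings.

If the couplings are fixed in advance, the Refuter faces a bandit problem, which an index rule solves in polynomial time [7]. The difficulty is that the best coupling for one component depends on the states of the others. Our lower bounds turn this dependence into computation. Couplings let the Verifier write a record into each component. The lifetimes of the components are then tuned so that the time to the first failure evaluates a prescribed function of all the records.

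Let $H$ be the largest value of a single component, or $2$ if that is larger. In the setting above, our results are as follows.

- Separate analysis of the components gives, in polynomial time, an estimate and strategies for both players that are within a factor $4\log H+6$ of the value. Verifier strategies that treat the components separately can lose a factor $(\log H)/12$, even with two components (Sec. 3).
- For every $\varepsilon\in(0,1)$, approximating the value within $(\log H)^{1-\varepsilon}$ is NP-hard. The exact threshold problem is EXPTIME-hard and needs time $N^{\Omega(k)}$ for large fixed $k$. The EXPTIME bound carries over to robust multi-armed bandits with polytopal uncertainty and a discount factor given in binary (Sec. 4).

## 2 Preliminaries

Logarithms are binary, and numbers in the input are rationals written in binary. A *coupling* of distributions $\mu,\mu'$ is a joint distribution with these marginals. A *labelled Markov chain* is a finite probabilistic transition system in which each state $s$ has exactly one transition, with label $\ell(s)$ and target distribution $\mu_s$.

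We recall the masking game of [4] for models without fault labels. At a pair of states, the Refuter picks a transition of either model and the milestone of its label is collected. The Verifier picks an equally labelled transition of the other model and a coupling of the two distributions. The next pair is drawn from that coupling. If she has no matching transition, the play moves to an absorbing error vertex. She maximizes the expected total reward, and he minimizes it using a fair strategy. All we need about fairness is that plays reaching the error vertex are fair.

**Definition 1.** A *component* is a pair $(A,A')$ of labelled Markov chains. A pair of states $(s,s')$ is *failed* if $\ell(s)\ne\ell(s')$. We require that the initial pair is not failed, and that a failed pair is reached almost surely however the couplings are chosen.

A *system* consists of $k\ge2$ components with pairwise disjoint alphabets. Its game is the masking game between the interleaving of the $A_i$ and the interleaving of the $A_i'$, with milestone $1$ on every label.

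Since the alphabets are disjoint, a round amounts to the Refuter scheduling one component. If its pair is failed, the play ends. Otherwise the Verifier couples its two distributions, and the other components stay where they are.

Let $X_i$ be the set of non-failed pairs that can occur in the game of component $i$. Functions on $X_i$ are extended by $0$ to failed pairs. For $x=(s,s')\in X_i$, put
$$(Pf)(x)=\max_w\sum_z w(z)f(z),$$
where $w$ ranges over the couplings of $\mu_s$ and $\mu_{s'}$. The maximum is attained at a vertex of the coupling polytope.

Each $x\in X_i$ can be reached with positive probability. Hence the finite Markov decision process of vertex couplings fails almost surely from every state, under every policy. Its maximal expected time to failure $v_i$ is therefore finite and satisfies $v_i=1+Pv_i$.

In the game of the system, every round that does not end the play decreases $\sum_i v_i(x_i)$ by at least $1$ in expectation. So the error vertex is reached almost surely under all strategies, and every Refuter strategy is fair. The game is determined by [4, Thm. 3].

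Let $T$ be the number of rounds until some component is at a failed pair. From then on the Refuter can end the play in one round. So the value of the masking game is $1+V$, where $V$ is the value for the payoff $T$. We work with $V$ and call it the *value of the system*. As $V\ge1$, the offset changes ratios by at most a factor $2$.

As a function of the *configuration* $\mathbf x\in\prod_iX_i$, the value satisfies the Bellman equation
$$V(\mathbf x)=1+\min_i\max_w\sum_z w(z)\,V(\mathbf x[i\leftarrow z]),\tag{1}$$
where $w$ ranges over the couplings at $x_i$, and $V=0$ once a component has failed. We write $V_i$ for $v_i$ at the initial pair, and set $H=\max\{2,V_1,\dots,V_k\}$.

**Lemma 1.** Fix strategies for both players. Let $\Psi$ be a bounded function of the history that vanishes at time $T$ and has initial value $\Psi_0$. If every round before $T$ decreases $\Psi$ by at most $1$ in conditional expectation, then $\mathbb E[T]\ge\Psi_0$. If every such round decreases it by at least $1$, then $\mathbb E[T]\le\Psi_0$.

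*Proof.* Sum the expected decrements up to time $\min(n,T)$ and let $n\to\infty$. ∎

In particular, $V$ is the only solution of (1).

## 3 Compositional Masking

A Verifier strategy is *local* if its choice in a component depends only on the earlier moves of that component. Such strategies are the quantitative counterpart of products of masking simulations. Let $V_{\rm loc}\le V$ be the supremum of what local strategies guarantee.

*A compositional estimate.* We first show what separate analysis achieves.

**Theorem 1.** For every system, one can compute in polynomial time a number $M$ such that
$$M\le V_{\rm loc}\le V\le(4\log H+6)\,M.$$
The computation also yields a local Verifier strategy guaranteeing the lower bound and a Refuter strategy guaranteeing the upper bound.

The proof uses Whittle's retirement option [16], in the adversarial form familiar from robust bandits [2, 11]. A single component is played, and the Refuter may quit at any time by paying $y\ge1$. The corresponding equation on $X_i$ is
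$$\varphi=\min\{y,\;1+P\varphi\}.\tag{2}$$
For a solution $\varphi_{i,y}$, let $S_{i,y}=\{x:\varphi_{i,y}(x)=y\}$. Let $\rho_{i,y}(x)$ be the maximal probability of reaching $S_{i,y}$ from $x$. Thus $\rho_{i,y}=1$ on $S_{i,y}$, and $\rho_{i,y}=P\rho_{i,y}$ elsewhere.

**Lemma 2.** The function $v_i$, a solution $\varphi_{i,y}:X_i\to[0,y]$ of (2), and $\rho_{i,y}$ are computable in polynomial time.

*Proof.* For $S\subseteq X_i$, let $f_S$ be the solution of $f=y$ on $S$ and $f=1+Pf$ outside $S$. Since the decision process always stops, $f_S$ is nonnegative and is the least function with $f=y$ on $S$ and $f\ge1+Pf$ outside $S$.

By linear programming duality, the inequality at $x=(s,s')$ holds iff there are vectors $\alpha,\alpha'$ with
$$f(x)\ge1+\mu_s\cdot\alpha+\mu_{s'}\cdot\alpha',\qquad \alpha(t)+\alpha'(t')\ge f(t,t')$$
for all $t,t'$ in the respective supports. So $f_S$ is the optimum of a polynomial-size linear program. The same holds for $v_i=f_\emptyset$ and for maximal reachability probabilities.

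Start with $S=X_i$, and repeatedly remove from $S$ all pairs at which $1+Pf_S<y$. The old function is a supersolution of the new equations, so $f_S$ decreases and stays at most $y$. After at most $|X_i|$ iterations nothing is removed, and then $f_S$ solves (2). ∎

*Proof of Theorem 1.* Let $\rho_i(y)$ be $\rho_{i,y}$ at the initial pair. Define
$$\rho(y)=\prod_i\rho_i(y),\qquad J=\lceil2\log H\rceil,\qquad M=\max_{0\le j<J}2^j\rho(2^j).$$
By Lemma 2, $H$ has polynomial bit length and $M$ is computable in polynomial time. Since $S_{i,1}=X_i$, we have $M\ge1$.

For the lower bound, fix $y$. In component $i$, the Verifier uses couplings attaining $P\rho_{i,y}$ until that component first visits $S_{i,y}$. From then on she uses couplings attaining $P\varphi_{i,y}$. This strategy is local.

Let $g_i=\rho_{i,y}(x_i)$ before the visit and $g_i=\varphi_{i,y}(x_i)/y$ afterwards. Both expressions equal $1$ at the visit, lie in $[0,1]$, and vanish on failure. A round changes only one $g_i$, and decreases it by at most $1/y$ in expectation. Lemma 1 with $\Psi=y\prod_ig_i$ gives $V_{\rm loc}\ge y\rho(y)$, so $V_{\rm loc}\ge M$. The same argument for a single component gives
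$$\rho_i(y)\le V_i/y\le H/y.\tag{3}$$

For the upper bound, the Refuter plays in phases $j=1,2,\dots$. In phase $j$ he sets $y=2^j$ and runs each component $i$ in turn until it is in $S_{i,y}$ or fails. Since $\varphi_{i,y}\le v_i$, these sets are empty for large $y$, so the strategy is well defined.

Outside $S_{i,y}$ we have $\varphi_{i,y}=1+P\varphi_{i,y}$. Hence, whatever the Verifier does, a run started at $x$ satisfies
$$\mathbb E[\text{length of the run}]+y\Pr[\text{the run ends in }S_{i,y}]\le\varphi_{i,y}(x)\le y.$$
Its expected length is thus at most $y$ times the probability that it ends in failure. Summing over the runs, the expected number of rounds in phase $j$ is at most $2^j$ times the probability that failure occurs in phase $j$.

Phase $j$ is entered only if every component $i$ has visited $S_{i,2^{j-1}}$. This has probability at most $\rho(2^{j-1})$. To see this, give component $i$ the factor $\rho_{i,2^{j-1}}(x_i)$ before its visit and the factor $1$ afterwards. The product of these factors is a nonnegative supermartingale.

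Finally, (3) and $k\ge2$ give $\rho(y)\le H^2/y^2$. Therefore
$$\mathbb E[T]\le2\sum_{j\ge0}2^j\rho(2^j)\le2JM+2\sum_{j\ge J}\frac{H^2}{2^j}\le2JM+4\le(4\log H+6)M.\qquad∎$$

*Choices made by couplings.* All our lower bounds describe components in the following way.

**Definition 2.** A *gadget* is a finite set of nodes partitioned into blocks, with an initial node and weights $p(x,C)\ge0$ from nodes to blocks, such that:

1. if $|C|>1$, then $p(\cdot,C)$ is constant on each block;
2. $\sum_C|C|\,p(x,C)\le1$ for every node $x$;
3. $\sum_C\max_{x\in C'}p(x,C)\le1$ for every block $C'$.

The intended behaviour at $x$ is that block $C$ is drawn with probability $p(x,C)$ and the Verifier selects a node in it. With the remaining probability the component fails. We identify singleton blocks with their nodes. Weights that are not mentioned are $0$.

**Lemma 3.** From a gadget one can construct in polynomial time two labelled Markov chains whose non-failed pairs correspond to the nodes, with the following properties. Every coupling at $x$ gives each block $C$ mass at most $p(x,C)$. For every selection of nodes $z_C\in C$, some coupling gives each $z_C$ mass exactly $p(x,C)$.

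*Proof.* The nominal states are the blocks, each labelled by itself. Block $C'$ moves to $C$ with probability $\max_{x\in C'}p(x,C)$. The implementation states are the nodes, each labelled by its block. Node $x$ moves to each $z\in C$ with probability $p(x,C)$. By conditions 2 and 3, the total mass leaving each state is at most $1$. In each chain the rest goes to a sink, and the two sinks have different fresh labels.

The non-failed pairs are the $(C',x)$ with $x\in C'$. At such a pair, the mass that a coupling puts on $\{(C,z):z\in C\}$ is at most
$$\min\Big\{\max_{x'\in C'}p(x',C),\ |C|\,p(x,C)\Big\}=p(x,C),$$
where we use condition 1 if $|C|>1$. Conversely, putting mass $p(x,C)$ on each $(C,z_C)$ exceeds neither marginal. Any coupling of the leftover masses completes this to a coupling. ∎

We use disjoint labels for different gadgets. Since $V\ge0$, equation (1) for a system of gadgets becomes
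$$V(\mathbf x)=1+\min_i\sum_Cp(x_i,C)\max_{z\in C}V(\mathbf x[i\leftarrow z]).\tag{4}$$

*The loss is logarithmic.* In the next example, one component draws the scale of its lifetime at random and the Verifier chooses the scale of the other. She does well only if the two scales agree.

**Theorem 2.** For every $L\ge2$ there is a system of two components, with $O(L)$ states and $2^L\le H\le4^L$, such that $V\ge L$ and $V_{\rm loc}\le6$. In particular, $V/V_{\rm loc}\ge(\log H)/12$.

*Proof.* Let $y_j=L^24^j$ for $1\le j\le L$. The first gadget has singleton blocks, starts at $r$, and has weights
$$p(r,a_j)=2^{-j}/L,\qquad p(a_j,a_j)=1-1/y_j.$$
The second starts at $d$. Its only non-singleton block is $C=\{c_1,\dots,c_L\}$, and its weights are
$$p(d,d)=1-\tfrac1L,\quad p(d,u)=p(u,C)=\tfrac1L,\quad p(c_j,a_j')=2^{-j},\quad p(a'_j,a'_j)=1-1/y_j.$$
Both satisfy Definition 2 and fail almost surely. Their values are $V_1=1+L(2^{L+1}-2)$ and $V_2=L+1+1/L+L2^L$, which gives the bounds on $H$.

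Let the Verifier use the couplings of Lemma 3, selecting $c_j$ when the first component is at $a_j$. Define
$$\Psi(r,d)=L,\quad\Psi(a_j,d)=\Psi(a_j,u)=2^{-j}y_j/L,\quad\Psi(a_j,c_j)=2^{-j}y_j,\quad\Psi(a_j,a'_j)=y_j,$$
and let $\Psi=0$ elsewhere.

At $(r,d)$, the expected decrease of $\Psi$ is $0$ if the first component is scheduled and $1$ if the second is. At the other listed configurations, scheduling the first component decreases $\Psi$ by $\Psi/y_j\le1$. Scheduling the second decreases it by $1$ at $(a_j,a_j')$ and by $0$ otherwise. Where $\Psi=0$, it cannot decrease. Lemma 1 gives $V\ge L$.

Now fix a local Verifier strategy. The Refuter schedules the first component once. If it reaches some $a_j$, he runs the second until it fails or reaches some $a'_l$, which takes at most $L+2$ rounds in expectation. He then runs the first component if $j\le l$ and the second otherwise.

Let $\pi_l$ be the probability that the run of the second component visits $c_l$. By locality, $\pi_l$ does not depend on $j$. By Lemma 3, $\sum_l\pi_l\le1/L$. Hence
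$$\mathbb E[T]\le1+\frac{L+2}{L}+\sum_{j,l}\frac{2^{-j}}{L}\,\pi_l\,2^{-l}\min(y_j,y_l)\le3+L\sum_l\pi_l\sum_j2^{-|j-l|}\le6.\qquad∎$$

## 4 Hardness of Quantifying Fault Tolerance

Theorem 2 limits local strategies. We now limit arbitrary algorithms. Both hardness results come from one construction, which simulates the following game.

**Definition 3.** Let $Q$ and $Z$ be finite nonempty sets of *questions* and *answers*, and let $E=Q\times Z$ be the set of *records*. Let $k,b\ge2$ be integers. Given rational functions $g_{ij}:E\to[1/b,1]$, put
$$F(\mathbf e)=\sum_{j=1}^L\prod_{i=1}^kg_{ij}(e_i)\qquad(\mathbf e\in E^k).$$
Fix $\theta\ge\max F$, and call $\mathbf e$ *tight* if $F(\mathbf e)=\theta$.

A position of the *record game* is a $k$-tuple of records and blanks, initially all blank. In each round, Spoiler picks $i$ and $q\in Q$, Duplicator picks $z\in Z$, and entry $i$ becomes $(q,z)$. Duplicator wins if, at all times, the blanks can be filled so as to give a tight tuple.

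**Proposition 1.** From $k,Q,Z,b$ and the tables $g_{ij}$, with $k$ in unary, one can construct in polynomial time a system of $k$ components and a rational $\kappa\in[1,3]$ such that:

1. $H\le2\,(4|E|)^{2k}(2b)^{Lk}$;
2. for every $\theta\ge\max F$ we have $V\le\kappa+\theta$, with equality iff Duplicator wins the record game.

*Paths.* We begin with components in which the Verifier has nothing to select. A *path* is a gadget with singleton blocks whose nodes form a sequence with nondecreasing *indices*. A node of index $y$ fails with probability $1/y$, advances to the next node with some probability $a$, and stays with probability $s=1-a-1/y$. The last node has $a=0$.

Let $W(x)$ be the index of the node at which the path fails when run alone from $x$. For a configuration of paths, put
$$\Phi(\mathbf x)=\mathbb E\big[\min_iW(x_i)\big],$$
where the $W(x_i)$ are independent. The next lemma is a special case of the index theorem [7, 15].

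**Lemma 4.** Let $x_i$ have staying probability $s$ and advancing probability $a$, and let $\mathbf x'$ result from advancing it. Then
$$(1-s)\,\Phi(\mathbf x)\le1+a\,\Phi(\mathbf x'),\tag{5}$$
where the last term is $0$ if $a=0$. Equality holds if $x_i$ has the least index in $\mathbf x$. Consequently $V=\Phi$ on systems of paths.

*Proof.* Let $y$ be the index of $x_i$, and let $R=\min_{l\ne i}W(x_l)$. Conditioning on the first step of path $i$ gives
$$\Phi(\mathbf x)=\tfrac1y\,\mathbb E[\min(y,R)]+s\,\Phi(\mathbf x)+a\,\Phi(\mathbf x').$$
The first term is at most $1$. If $y$ is the least index, then $R\ge y$ and that term equals $1$. So $\Phi$ solves (4). ∎

*The construction.* Each component consists of a *head*, where records are written, and one *tail* for each record.

The head has an initial node, which forms a singleton block, and one node for each record. The record nodes are grouped into blocks $C_q=\{q\}\times Z$. Let $\delta=1/(4|E|)$.

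- The initial node has weight $(|Q|+1)\delta/|Q|$ to every block $C_q$.
- A record node $e$ has weight $\delta$ to every block $C_q$, and weight $\delta$ to the first node of the tail of $e$.

Condition 1 of Definition 2 is immediate. At head nodes, the sums in conditions 2 and 3 are at most $2|E|\delta=1/2$.

The weights leaving any head node sum to $(|Q|+1)\delta\le1/2$. Write this sum as $1-1/\eta$, so that $1<\eta\le2$. The probability of reaching a tail does not depend on the Verifier's selections. From a record node and from the initial node it is, respectively,
$$\lambda_1=\frac{\delta}{1-|Q|\delta}\qquad\text{and}\qquad\lambda_0=(|Q|+1)\,\delta\,\lambda_1.$$
Set $K=\lambda_0^{-k}$ and $\kappa=1+\eta(1-1/K)$. Since $\delta^2\le\lambda_0\le1/2$, we have $2\le K\le(4|E|)^{2k}$.

The tail of record $e$ in component $i$ is a path with nodes $0,\dots,L$ and indices
$$y_j=K\sum_{l=0}^j(2b)^{lk}.$$
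Put $\sigma_0=1$, $\sigma_j=(2b)^{-j}g_{ij}(e)$ for $1\le j\le L$, and $\sigma_{L+1}=0$. The ratios $r_j=\sigma_{j+1}/\sigma_j$ are at most $1/2$. Node $j$ advances with probability
$$\frac{r_j}{(1-r_j)\,y_j}\le\frac1{y_j},$$
which is admissible because $y_j\ge2$.

On leaving node $j$, the tail advances with probability $r_j$. Hence $\Pr[W\ge y_j]=\sigma_j$ from node $0$. If every component $i$ is at the first node of the tail of $e_i$, Lemma 4 gives
$$V=\Phi=y_0+\sum_{j=1}^L(y_j-y_{j-1})\prod_{i=1}^k(2b)^{-j}g_{ij}(e_i)=K\,(1+F(\mathbf e)).\tag{6}$$

*Proof of Proposition 1.* All numbers above have polynomial bit length. Under any coupling, every node fails with probability at least $1/y_L$. So the components fail almost surely, and $H\le y_L\le2K(2b)^{Lk}$. This proves item 1. We prove item 2 in three steps.

**Step 1: the inequality.** Call a configuration *fresh* if each component is in its head or at the first node of a tail. Let $\lambda(x)$ be $\lambda_0$, $\lambda_1$ or $1$ at initial nodes, record nodes and first tail nodes, respectively. On fresh configurations define
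$$U(\mathbf x)=\eta+\big(K(1+\theta)-\eta\big)\prod_i\lambda(x_i),\qquad D=U-V.$$
Initially $U=\kappa+\theta$. If all components are in tails, then (6) gives
$$D=K(\theta-F(\mathbf e))\ge0.\tag{7}$$

Suppose instead that $x_i$ is a head node. For any selection $z_C\in C$,
$$\sum_Cp(x_i,C)=1-1/\eta,\qquad\sum_Cp(x_i,C)\lambda(z_C)=\lambda(x_i).$$
It follows that $U(\mathbf x)=1+\sum_Cp(x_i,C)\,U(\mathbf x[i\leftarrow z_C])$. Together with (4), this yields
$$D(\mathbf x)\ge\sum_Cp(x_i,C)\min_{z\in C}D(\mathbf x[i\leftarrow z]),\tag{8}$$
where the sum is over blocks of positive weight. The weights sum to less than $1$. A negative minimum of $D$ would therefore contradict (7) or (8). So $D\ge0$, and $V\le\kappa+\theta$.

**Step 2: equality implies that Duplicator wins.** By (8) and $D\ge0$, if $D(\mathbf x)=0$ and $x_i$ is a head node, then every block of positive weight from $x_i$ contains a node $z$ with $D(\mathbf x[i\leftarrow z])=0$.

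Identify positions of the record game with configurations of head nodes, reading blanks as initial nodes. If $D=0$ initially, Duplicator can answer every question while keeping $D=0$. From any position so reached, we can fill the blanks and then move the components one by one into their tails, still keeping $D=0$. By (7), the resulting tuple is tight.

**Step 3: if Duplicator wins, equality holds.** The Verifier uses the couplings of Lemma 3 and selects records by a winning strategy of Duplicator. A component in a tail is regarded as keeping its last record. The Refuter may advance some tails while other components are still in their heads, so we need a potential for configurations that are not fresh.

Let $\mathcal T(\mathbf x)$ be the set of tight tuples that agree with the records of the components already in tails. It is nonempty throughout the play, because the strategy is winning.

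For each tuple $\mathbf e$, consider an auxiliary system of paths. Its $i$-th path consists of the initial node, one node representing all records, and the tail of $e_i$. The first two nodes have index $\eta\le y_0$. The first advances with probability $1-1/\eta$. The second stays with probability $|Q|\delta$ and advances with probability $\delta$. Let $\Phi_{\mathbf e}$ be the function of Lemma 4 for this system.

Write $\bar{\mathbf x}$ for $\mathbf x$ with the record nodes of each head merged, and define
$$\Psi(\mathbf x)=\min_{\mathbf e\in\mathcal T(\mathbf x)}\Phi_{\mathbf e}(\bar{\mathbf x}),$$
with $\Psi=0$ after failure.

Consider a round, and let $s$ and $a$ be the staying and advancing probabilities of the scheduled node of $\bar{\mathbf x}$. With probability $s$, neither $\bar{\mathbf x}$ nor $\mathcal T(\mathbf x)$ changes. With probability $a$, the play reaches a configuration $\mathbf x'$ in which that node has advanced. Neither $\bar{\mathbf x}'$ nor $\mathcal T(\mathbf x')$ depends on which question was drawn, and $\mathcal T(\mathbf x')\subseteq\mathcal T(\mathbf x)$.

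Choose $\mathbf e$ attaining $\Psi(\mathbf x')$, or any $\mathbf e\in\mathcal T(\mathbf x)$ if $a=0$. By (5),
$$(1-s)\Psi(\mathbf x)\le(1-s)\Phi_{\mathbf e}(\bar{\mathbf x})\le1+a\,\Phi_{\mathbf e}(\bar{\mathbf x}')=1+a\,\Psi(\mathbf x').$$
So each round decreases $\Psi$ by at most $1$ in expectation.

It remains to evaluate $\Psi$ initially. All $k$ auxiliary paths reach their tails with probability $\lambda_0^k=1/K$, and otherwise $\min_iW=\eta$. By (6), every tight $\mathbf e$ gives
$$\Phi_{\mathbf e}=\eta(1-1/K)+(1+\theta)=\kappa+\theta.$$
Lemma 1 yields $V\ge\kappa+\theta$. ∎

*Approximating the value.* To approximate $V$ within a factor $c$ means to output $M$ with $M\le V\le cM$. The next theorem shows that the exponent of $\log H$ in Theorem 1 is optimal unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the value of a system within a factor $(\log H)^{1-\varepsilon}$.

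*Proof.* We use Zuckerman's theorem [17], which builds on Håstad [10]: for every $\varepsilon'>0$, it is NP-hard to approximate the independence number $\alpha$ of an $n$-vertex graph within $n^{1-\varepsilon'}$. We combine it with the standard device of raising $\alpha$ to a constant power.

Given a graph on $\{1,\dots,n\}$, let $t=\lceil2/\varepsilon\rceil$, $k=n$ and $L=b=n^t$. Take one question and two answers, so that $E=\{0,1\}$. Index the products in $F$ by the $t$-tuples $j$ of vertices, and put:

- $g_{ij}(0)=1/L$ if $i$ occurs in $j$;
- $g_{ij}(1)=1/L$ if $i$ is adjacent to a vertex of $j$;
- $g_{ij}=1$ in all other cases.

Let $I(\mathbf e)$ be the set of vertices $i$ with $e_i=1$ whose neighbours all have entry $0$. This set is independent, and every independent set arises in this way.

The $j$-th product equals $1$ if all vertices of $j$ lie in $I(\mathbf e)$, and is at most $1/L$ otherwise. Therefore $\alpha^t\le\max F\le\alpha^t+1$.

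For $\theta=\max F$, Duplicator wins by always answering according to one fixed maximizer. Proposition 1 then gives
$$\alpha^t\le V=\kappa+\max F\le5\alpha^t,\qquad\log H=O(n^{t+1}\log n).$$
An approximation of $V$ within $(\log H)^{1-\varepsilon}$ thus approximates $\alpha$ within
$$\big(5(\log H)^{1-\varepsilon}\big)^{1/t}=O\big(n^{(1+1/t)(1-\varepsilon)}\log n\big)=O\big(n^{1-\varepsilon/2}\log n\big).$$
For large $n$ this is below $n^{1-\varepsilon/3}$. ∎

*The exact value.* The *existential $k$-pebble game* on directed graphs $G,G'$ has the moves of the record game, with the vertices of $G$ as questions and those of $G'$ as answers. Duplicator wins if the records in the position always form a partial homomorphism. We use two known facts, both valid for directed graphs.

- Deciding the winner is EXPTIME-complete when $k$ is part of the input, in unary ([12]; [1, Lemma 5]).
- For fixed $k\ge15$ and any $\varepsilon>0$, no deterministic multitape Turing machine decides the winner in time $O(n^{(k-2)/12-\varepsilon})$, where $n$ is the total size of the graphs [1, Thm. 1 and Sec. 1.2].

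**Theorem 4.** Given a system and a rational $c$, deciding whether $V\ge c$ is EXPTIME-hard. Moreover, there is $\gamma>0$ such that, for every sufficiently large fixed $k$, no deterministic multitape Turing machine decides this for $k$ components in time $O(N^{\gamma k})$, where $N$ is the input length.

*Proof.* Take an instance of the pebble game with $k\ge2$. A *conflict* is a quadruple $(i,l,e,e')$ with $1\le i<l\le k$ such that the set of records $\{e,e'\}$ is not a partial homomorphism. A tuple $\mathbf e$ *realizes* the conflict if $e_i=e$ and $e_l=e'$. Since edges are binary, $\mathbf e$ is a partial homomorphism iff it realizes no conflict.

For a conflict, let $\xi$ and $\zeta$ be the indicators of $e_i=e$ and $e_l=e'$. Then
$$\frac{1+\xi}{2}\cdot\frac{2-\zeta}{2}\;+\;\frac{2-\xi}{2}\cdot1\;+\;\frac12\cdot\frac{1+\zeta}{2}\;=\;\frac{7-\xi\zeta}{4}.$$
Each of the three terms is a function of $e_i$ times a function of $e_l$, both with values in $[1/2,1]$. Include these three products in $F$ for every conflict, with factor $1$ for all other components.

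If there are $m$ conflicts, then $b=2$, $L=3m$, and
$$F(\mathbf e)=\tfrac74m-\tfrac14\,\#\{\text{conflicts realized by }\mathbf e\}.$$
For $\theta=7m/4$, the tight tuples are exactly the partial homomorphisms.

A position that extends to a tight tuple is a partial homomorphism. Conversely, a winning position of Duplicator in the pebble game extends to a tight tuple, by continuing the play on its blanks. So the two games have the same winner. By Proposition 1, Duplicator wins iff $V\ge\kappa+\theta$.

The reduction takes time $(kn)^{O(1)}$, with an exponent independent of $k$. Both claims now follow from the cited facts. ∎

The expanded product has at most $N^{2k}$ pairs of states. Theorem 4 shows that every exact algorithm needs time at least a fixed power of this bound.

*Robust bandits.* In a discounted robust bandit [2], each state $x$ of an arm has a cost $c(x)$ and a set $\mathcal U(x)$ of possible successor distributions. With discount factor $\beta\in(0,1)$, the value is the unique solution of
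$$B(\mathbf x)=\min_i\Big\{c(x_i)+\beta\max_{u\in\mathcal U(x_i)}\sum_zu(z)\,B(\mathbf x[i\leftarrow z])\Big\}.$$

**Corollary 1.** Comparing this value with a rational threshold is EXPTIME-hard when the sets $\mathcal U(x)$ are polytopes given by linear constraints and $\beta$ is given in binary.

*Proof.* Use the gadgets of Theorem 4 as arms. Let $h(x)=1-\sum_Cp(x,C)$, which is at least $1/y_L$. Put $\beta=1-1/y_L$ and $c(x)=(1-\beta)/h(x)\in(0,1]$.

Let $\mathcal U(x)$ consist of the distributions
$$\big((1-c(x))\,\Delta_x+c(x)\,w\big)/\beta,$$
where $\Delta_x$ is the point mass at $x$, and $w\ge0$ gives each block $C$ mass $p(x,C)$.

Subtract $V(\mathbf x)$ from both sides of (4), so that a minimum over $i$ equals zero. Multiplying its $i$-th term by $c(x_i)>0$ preserves this property, and adding $V(\mathbf x)$ back gives the equation for $B$. Hence $B=V$. ∎

## 5 Related Work

Masking games and their Bellman equations come from [4]. Castro and D'Argenio [3] generalize the choice of a coupling to polytopal stochastic games, and obtain $\mathrm{NP}\cap\mathrm{coNP}$ upper bounds when the state space is explicit. Our bounds concern systems given as lists of components. The use of linear programming to optimize over couplings of two Markov chains, as in Lemma 2, goes back to Chen, van Breugel and Worrell [6]. Gebler, Larsen and Tini [9] bound the bisimulation distance of composed processes in terms of the distances of their parts. Theorems 1 and 2 address the analogous question for the masking value.

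Scheduling Markov chains until one of them terminates is the problem of Dumitriu, Tetali and Winkler [7]. Lemma 4 is an instance of their theorem, and its accounting follows Weber [15].

The closest earlier work is on robust bandits, by Caro and Das Gupta [2] and by Kim and Lim [11]. They define robust indices through stopping problems like (2). They also show that an adversary makes the arms dependent, so that the index policy need not be optimal. The Refuter strategy in Theorem 1 is a rounded policy of this kind. To our knowledge, the logarithmic guarantee, its tightness and the hardness results are new.

Two other generalizations of bandits are known to be hard. Restless bandits, whose idle arms also move, are PSPACE-hard [14]. In bandit superprocesses the scheduler also controls the arms, and special cases are NP-hard [8]. Chawla, Christou, Harlev and Scully [5] study the loss from fixing that control locally, which is a one-player analogue of $V/V_{\rm loc}$. In our systems idle components never move, and all local choices belong to the scheduler's opponent.

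## 6 Concluding remarks

For interleavings of independent, almost-sure failing pairs of Markov chains with unit milestones, the worst-case price of choosing couplings componentwise is $\Theta(\log H)$. No polynomial-time algorithm improves the exponent of $\log H$ unless $\mathrm P=\mathrm{NP}$, and none computes the exact value. These systems are a special case of those in [4], so the lower bounds also hold when fault labels, nondeterminism and general milestones are allowed. The upper bound relies on the Refuter having no choice inside a component, and we do not claim it beyond Definition 1.

Theorem 4 asserts hardness only. A recent preprint [13] announces a deterministic quasipolynomial algorithm for turn-based stochastic mean-payoff games. Restricting the product game to vertex couplings, and restarting it after each failure at a charge equal to the threshold, gives such a game of exponential size. That result would therefore make our threshold problem EXPTIME-complete. None of our proofs depends on it. We leave open whether approximation within a constant factor is already EXPTIME-hard.
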